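# How Often Must Coordinate Descent Adapt Its Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent can recompute its sampling distribution after every step, once per epoch, or never. We determine what this choice is worth for composite convex problems with $n$ blocks. If a minimizer has $\ell_1$ norm at most $B$, the optimal error after $k$ epochs with $R$ successive distributions is $B^2/(k^2\min\{R,k,n\})$, up to logarithmic factors. Thus one update per epoch suffices, and for $k\le n$ it is also necessary. If the minimizer has $s$ nonzero blocks, we find the exact exponent of $n$ for every $R$. Accuracy $\epsilon$ takes $n+n^{2^\ell/(2^{\ell+1}-1)}B/\sqrt\epsilon$ coordinate steps, where $\ell=\lfloor (R-1)/s\rfloor$, up to logarithms and powers of $s$. The lower bounds hold for all randomized block methods with black-box access. The algorithms also cover scalar coordinates and give new guarantees for the Lasso and the hinge-loss SVM.

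## 1 Introduction

Many learning problems have the form
$$\min_\alpha\ \mathcal O(\alpha):=f(A\alpha)+\sum_{i=1}^n g_i(\alpha_i),\tag{1}$$
with $f$ smooth and convex and each $g_i$ convex. Perekrestenko, Cevher and Jaggi (2017) studied three ways of sampling coordinates for (1): from a fixed distribution, from one recomputed at every step, and from one recomputed once per epoch. The last had the lowest total cost in their experiments, but they had no analysis for it. Their bounds for the per-step rules depend on the trajectory and do not guarantee a speedup.

This raises a question that goes beyond any particular rule. How much does each recomputation buy, and how many are needed?

We answer it by treating recomputations as a resource. A *round* is a stretch of the run whose coordinates are chosen in advance. The steps themselves remain fully adaptive. Over $k$ epochs, the three schemes above use $1$, $nk$ and $k$ rounds.

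**Contributions.**

- **The trade-off between rounds and epochs.** For minimizers in an $\ell_p$ ball of radius $B$, with $1\le p\le2$, the minimax error with $k$ epochs and $R$ rounds is, up to logarithms,
$$\frac{B^2}{k^2\,\min\{R,k,n\}^{2/p-1}}.$$
The formula extends to $0<p<1$ for large $n$. There it is faster than the rate $k^{-3}$ that is optimal on the $\ell_1$ ball.

- **An exact hierarchy for sparse solutions.** With $s$ nonzero blocks, the leading cost is $\kappa_\ell B/\sqrt\epsilon$, up to logarithms and powers of $s$, where
$$\kappa_\ell:=n^{2^\ell/(2^{\ell+1}-1)},\qquad \ell=\lfloor (R-1)/s\rfloor .$$
The factors are $n,\ n^{2/3},\ n^{4/7},\ n^{8/15},\dots$, decreasing to $\sqrt n$. For fixed $s$, order $s\log\log n$ rounds are necessary and sufficient to come within logarithmic factors of this limit.

- **Faster algorithms.** For the Lasso with an $s$-sparse solution, $\tilde O(ns+\sqrt{ns}\,B/\sqrt\epsilon)$ coordinate steps suffice, including the cost of adaptation. No incoherence or nondegeneracy is assumed.

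*Outline:* Section 2 defines the model. Section 3 gives the algorithms and the lower bounds. Section 4 treats applications, and Section 5 discusses earlier work and limitations. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Setup

We allow each $\alpha_i$ to be a block of any finite dimension, and we assume $n\ge2$. The $g_i$ are closed, proper and convex, and $f$ is convex and $1/\beta$-smooth. Write $h(\alpha)=f(A\alpha)$. We rescale block $i$ by $\|A_i\|/\sqrt\beta$, so that $\nabla_ih$ is $1$-Lipschitz in $\alpha_i$. By convexity, $\nabla h$ is then $n$-Lipschitz.

Let $u$ be a minimizer and put $\Delta(x)=\mathcal O(x)-\mathcal O(u)$. Unmarked norms are Euclidean. We write $\|x\|_1=\sum_i\|x_i\|$ and $\|x\|_\omega^2=\sum_i\omega_i\|x_i\|^2$. The notation $\tilde O$ hides logarithmic factors.

**Definition 2.1 (Profile).** The profile $r_1\ge\dots\ge r_n$ lists the norms $\|u_i\|$ in decreasing order. We set $H_q=\sum_{i\le q}r_i$ and $\sigma_q=(\sum_{i>q}r_i^2)^{1/2}$.

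Our methods start with a proximal gradient step of length $1/n$ from the origin, giving a point $x_{\rm in}$. The standard inequality $\Delta(x_{\rm in})\le\frac n2(\|u\|^2-\|x_{\rm in}-u\|^2)$ yields
$$\Delta(x_{\rm in})\le\tfrac n2\|u\|^2,\qquad\|x_{\rm in}\|\le2\|u\|.\tag{2}$$

### 2.2 Queries and rounds

A *query* names a block $i$ and returns one of $h(\alpha)$, $\nabla_ih(\alpha)$, $g_i(v)$ or $\operatorname{prox}_{tg_i}(v)$, at arguments chosen by the method. An *epoch* is $n$ queries.

**Definition 2.2 (Round).** At the start of a round, the method fixes a list of blocks, using its past observations and its random seed. It queries them in that order, choosing the type and arguments of each query adaptively. It may end the round at any time.

A method that recomputes its sampling distribution $R-1$ times uses $R$ rounds. Computation between queries is unrestricted in our lower bounds.

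### 2.3 Accelerated coordinate descent

We use one result from the literature, stated for sampling one block at a time.

**Theorem 2.3** (Qu and Richtárik, 2016, Theorem 6.2 of the arXiv version). *Let $P=h+\sum_i\psi_i$, with each $\psi_i$ closed and convex, and let $x^*$ minimize $P$. The accelerated method ALPHA samples blocks independently from any positive distribution $p$, and uses one block gradient and one proximal map per step. From $x^0\in\operatorname{dom}P$, its iterates satisfy*
$$\mathbb E P(x^t)-P(x^*)\le\frac4{t^2}\Big(\frac{P(x^0)-P(x^*)}{p_{\min}^2}+\frac12\sum_i\frac{\|x^0_i-x_i^*\|^2}{p_i^2}\Big).$$

## 3 Adaptive Sampling with Limited Rounds

### 3.1 Key lemma

In both of our strategies, a round solves a weighted proximal problem. A block with a larger weight is allowed to move further and is sampled more often.

**Lemma 3.1.** *Let $\omega\in[1,\infty)^n$, $Z=\sum_i\sqrt{\omega_i}$ and $P(x)=\mathcal O(x)+\frac12\|x-y\|_{1/\omega}^2$. Suppose $P(x^0)-\min P\le\Gamma$, and fix a tolerance $\eta>0$. One round of $O(Z\log(2+Z\Gamma/(\delta\eta)))$ queries returns a point $x^+$, its objective value and a subgradient $\xi\in\partial\mathcal O(x^+)$ such that, with probability at least $1-\delta$,*
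$$\langle\xi,x^+-y\rangle\le\eta-\tfrac12\|\xi\|_\omega^2.\tag{3}$$

The round samples with $p_i\propto\sqrt{\omega_i}$ and ends with a few full sweeps. The quantity $\frac12\omega_i\|\xi_i\|^2$ bounds the $i$-th coordinate-wise duality gap of the proximal problem recentered at $x^+$. So the updates below are a form of gap-based sampling with memory.

The next lemma says that a round either makes progress or reveals a direction towards $u$.

**Lemma 3.2 (Descent or cut).** *Let $x\in\operatorname{dom}\mathcal O$, $\gamma\in(0,1]$ and $y=(1-\gamma)x+\gamma z$. Suppose (3) holds with tolerance $\gamma\eta/4$. If $\Delta(x^+)>(1-\gamma)\Delta(x)+\frac34\gamma\eta$, then $\xi\ne0$ and*
$$\langle-\xi,u-z\rangle\ge\sqrt{\eta/\gamma}\,\|\xi\|_\omega.$$

*Proof.* The subgradient inequality at $(1-\gamma)x+\gamma u$ gives
$$\Delta(x^+)\le(1-\gamma)\Delta(x)+\langle\xi,x^+-y\rangle+\gamma\langle\xi,z-u\rangle.$$
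Hence $\gamma\langle\xi,z-u\rangle>\frac12\gamma\eta+\frac12\|\xi\|_\omega^2\ge\sqrt{\gamma\eta}\,\|\xi\|_\omega$. ∎

### 3.2 Strategy I: Accumulated gaps

The first strategy increases the weight of a block according to its share of each cut. An optional momentum term collects the small components of the cuts.

**Algorithm 1.** The inputs are integers $q,m\ge1$, an accuracy $\epsilon$, and a switch for momentum. Set
$$\Lambda=\lceil\log_2 2n\rceil,\quad N=2q\Lambda,\quad\gamma=1/N,\quad\tau=\sqrt{N/n},\quad\rho=m\sqrt{N\epsilon},\quad J=\lceil2\log_2(nqm)\rceil .$$
Start from $x=x_{\rm in}$. For $\eta=2^{J-1}\epsilon,\dots,2\epsilon,\epsilon$, run one *phase*: reset $b_i=1$ and $\theta_i=0$ for all $i$, and repeat the following $5N$ times.

1. Set $\phi_i=\max\{b_i,\cosh\|\theta_i\|\}$ and $z_i=\frac{\rho\tau}3\nabla_{\theta_i}\cosh\|\theta_i\|$. End the phase if $\sum_i\phi_i>5n$.
2. Run a round with $\omega=m^2\phi$, center $y=(1-\gamma)x+\gamma z$, starting point $(1-\gamma)x+\gamma x_{\rm in}$ and tolerance $\gamma\eta/4$. If $\xi=0$, return $x^+$.
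3. If $\mathcal O(x^+)\le\mathcal O(x)-\gamma\eta/4$, accept $x\leftarrow x^+$.
4. Otherwise put $d=-\xi/\|\xi\|_\phi$ and update $b_i\leftarrow b_i(1+\|d_i\|^2/\tau^2)$ for all $i$. If momentum is on, also update $\theta_i\leftarrow\theta_i+d_i/\tau$ for all $i$ with $\|d_i\|\le\tau$.

Return $x$ after the last phase. Each round lasts $\tilde O(m)$ epochs, so $m=1$ corresponds to per-epoch adaptation.

**Theorem 3.3.** *Define*
$$U_q=\begin{cases}\sigma_q+H_q/\sqrt q+\|r\|_1/\sqrt n&\text{with momentum},\\[2pt] \sigma_q+\sqrt{q/n}\,\|r\|_1&\text{without momentum}.\end{cases}$$
*Algorithm 1 uses $O(q\log^2(nqm))$ rounds and $O(qm\log^3(nqm/\delta))$ epochs. If $qm\sqrt\epsilon\ge16U_q$, its output satisfies $\Delta(x)\le\epsilon$ with probability at least $1-\delta$. Taking $\delta=(nqm)^{-2}$ gives $\mathbb E\Delta(x)\le2\epsilon$.*

With fixed sampling, accelerated coordinate descent has error $\tilde O(\|r\|^2/k^2)$. When $n$ is large, Theorem 3.3 replaces $\|r\|$ by $\sigma_q$. About $q$ rounds therefore remove the $q$ largest blocks of the solution from the bound.

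### 3.3 Strategy II: Promotion by levels

For sparse solutions we can count the rounds exactly. Fix $\ell\ge0$ and put $n_j=\kappa_\ell^{\,2-2^{j-\ell}}$ for $0\le j\le\ell+1$. These real numbers decrease in $j$ and satisfy
$$n_0=n,\qquad n_\ell=\kappa_\ell,\qquad n_{\ell+1}=1,\qquad n_j^2=\kappa_\ell^2\,n_{j+1}.\tag{4}$$

**Algorithm 2.** The inputs are $s,\ell,B,\epsilon$. Put $M=B/\sqrt\epsilon$ and $m_j=\max\{1,2M\kappa_\ell/n_j\}$. Every block starts at level $0$. Repeat the following $s\ell+1$ times.

1. Give each block at level $j$ the weight $\omega_i=m_j^2$. Run a round with center $0$, starting point $x_{\rm in}$ and tolerance $\epsilon/4$. If $\xi=0$, return $x^+$.
2. Raise by one level every block with $\|\xi_i\|\ge\|\xi\|_\omega/M$.

Return the best point found.

**Theorem 3.4.** *Suppose $u$ has at most $s$ nonzero blocks and $\|u\|_1\le B$. Algorithm 2 uses at most $s\ell+1$ rounds and*
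$$\tilde O\big((s\ell+1)\,(n+(1+s\ell^2)\kappa_\ell M)\big)$$
*queries. Its output satisfies $\Delta(x)\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* The blocks promoted in one round have total weight at most $M^2$. By (4), at most $M^2/m_j^2\le n_{j+1}/4$ of them come from level $j$. In particular, no block ever leaves level $\ell$.

During every round, level $j\ge1$ therefore holds at most $s\ell n_j/4$ blocks. Hence $Z\le n+2M\kappa_\ell(1+s\ell^2/4)$. By (2), we may take $\Gamma=(n/2+2)B^2$. Lemma 3.1, with failure probability $\delta/(s\ell+1)$ per round, gives the query bound. The sweep computing $x_{\rm in}$ belongs to the first round.

Suppose (3) always holds and some round has $\Delta(x^+)>\epsilon$. Lemma 3.2 with $\gamma=1$ and $z=0$ gives $\langle-\xi,u\rangle\ge\sqrt\epsilon\,\|\xi\|_\omega$. So some block in the support of $u$ has $\|\xi_i\|\ge\|\xi\|_\omega/M$ and is promoted. The support can receive at most $s\ell$ promotions, so at least one of the $s\ell+1$ rounds has $\Delta(x^+)\le\epsilon$. ∎

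### 3.4 Why can no other rule do better?

All of our lower bounds come from one combinatorial game.

A *labelled tree* is a finite rooted tree in which every non-root node $t$ has an owner in $[n]$ and a weight $\mu_t>0$. One non-root node is the *target*. The tree is *admissible* if $\sum_t\mu_t\le1$. The *load* of block $i$ is the sum of $1/\mu_t$ over the nodes that $i$ owns on the path from the root to the target.

Initially only the root is open. A query to block $i$ opens every node owned by $i$ whose parent was open before the query. The player sees the subtree formed by the open nodes and their children, with its weights. It sees the owners of open nodes only, and it is not told which node is the target. It queries in rounds as in Definition 2.2, and it wins by opening the target.

**Lemma 3.5.** *Fix $V>0$ and a distribution on finitely many labelled trees. Suppose that for every player with $T$ queries and $R$ rounds, the probability that the tree is admissible and the player loses is at least $1/2$. Then each admissible tree can be turned into a random instance of (1) with a minimizer satisfying*
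$$\|u_i\|^2\le300\,V\cdot\operatorname{load}(i),$$
*such that every method with $T$ queries and $R$ rounds has expected error at least $V/32$. Here inadmissible trees count as zero error.*

**Theorem 3.6.** *There is an absolute constant $c>0$ such that the following hold for every randomized method with $k\ge1$ epochs and $R\ge1$ rounds.*

*(a) Let $r$ be any profile and $q=\min\{R,k\}$. On some instance with a minimizer whose profile is entrywise at most $r$,*
$$\mathbb E\Delta\ge\frac c{k^2}\Big(\sigma_{36q}^2+\frac1n\max_{1\le s\le n}(s\,r_s)^2\Big).$$

*(b) Suppose $R\le s(\ell+1)$. On some instance with a minimizer that has at most $s$ nonzero blocks and $\|u\|_1\le B$,*
$$\mathbb E\Delta\ge\frac c{(s(\ell+1))^5}\cdot\frac{\kappa_\ell^2B^2}{(nk)^2}.$$

The upper and lower bounds now combine into our main result.

**Theorem 3.7.**

*(i) Let $0<p\le2$ and $q=\min\{R,k,n\}$. If $p<1$, assume $n\ge q^{2/p}$. Over instances with $\|r\|_p\le B$, every method with $k$ epochs and $R$ rounds has worst-case expected error at least $c_pB^2q^{1-2/p}/k^2$. Algorithm 1 attains expected error $O(B^2q^{1-2/p}/k^2)$ with $O(k\log^3(nk))$ epochs and $O(q\log^2(nk))$ rounds.*

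*(ii) Consider instances with at most $s$ nonzero blocks and $\|u\|_1\le B$. Let $\ell=\lfloor(R-1)/s\rfloor$ and $\epsilon<10^{-4}B^2$. With at most $R$ rounds, the number of queries necessary and sufficient for expected error $\epsilon$ is*
$$n+\kappa_\ell\,B/\sqrt\epsilon,$$
*up to factors polynomial in $s$ and $\log(nB^2/\epsilon)$.*

*Proof.* (i) For the lower bound, apply Theorem 3.6(a) to a profile that is constant on $\min\{72q,n\}$ blocks and zero elsewhere. Use the first term if $72q\le n$ and the second term otherwise.

For the upper bound take $m=\lceil k/q\rceil$. We always have $\sigma_q\le Bq^{1/2-1/p}$. If $p\ge1$, Hölder's inequality gives the same bound for $H_q/\sqrt q$ and $\|r\|_1/\sqrt n$, and we use momentum. If $p<1$, then $\sqrt{q/n}\,\|r\|_1\le Bq^{1/2-1/p}$, and we do not use momentum.

(ii) Let $\ell_0=\lceil\log_2\log_2n\rceil$. For $\ell\ge\ell_0$ we have $\sqrt n\le\kappa_\ell\le\sqrt{2n}$. For the upper bound, run Algorithm 2 with $\min\{\ell,\ell_0\}$ in place of $\ell$ and with accuracy $\epsilon/2$. Including $x_{\rm in}$ among the candidates and taking $\delta=\epsilon/(nB^2)$ bounds the expected error by $\epsilon$.

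For the lower bound, first apply Lemma 3.5 to a tree with a single non-root node, of weight $1$ and with a uniformly random owner. It shows that more than $n/2$ queries are needed, so we may round the budget up to whole epochs. Then use Theorem 3.6(b) if $\ell\le\ell_0$, and Theorem 3.6(a) with profile $(B,0,\dots,0)$ otherwise. ∎

## 4 Applications

The upper bounds hold for blocks of any size. Here the blocks are scalar.

### 4.1 Lasso and sparse logistic regression

Take $g_i(\alpha_i)=\lambda|\alpha_i|$, with the squared or logistic loss. Suppose a minimizer has $s$ nonzero entries. Algorithm 1 without momentum, with $q=s$ and $m=\lceil16\|u\|_1/\sqrt{sn\epsilon}\,\rceil$, needs $\tilde O(s)$ rounds and
$$\tilde O\big(ns+\sqrt{ns}\,\|u\|_1/\sqrt\epsilon\big)\tag{5}$$
coordinate steps. The bound for accelerated coordinate descent with fixed sampling is $\tilde O(n+n\|u\|/\sqrt\epsilon)$. For constant $s$, the term depending on $\epsilon$ improves by a factor $\sqrt n$.

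Neither $s$ nor $\|u\|_1$ has to be known. Trying powers of two for $q$ and $m$, in increasing order of $qm$, and keeping the best point costs a logarithmic factor in the number of steps.

Now suppose also that $\Delta(x)\ge\frac\mu2\|x-u\|^2$, as for the elastic net. Move the origin to the vector $x'$ that keeps the $s$ largest entries of the current iterate $x$. Then $u-x'$ has at most $2s$ nonzero entries, and $\|u-x'\|\le2\|u-x\|$. By (5), halving an upper bound on the error takes
$$\tilde O\big(ns+s\sqrt{n/\mu}\big)$$
steps, compared with $O(n/\sqrt\mu)$ for fixed sampling on strongly convex problems (Lin, Lu and Xiao, 2015).

### 4.2 Hinge-loss SVM

Consider the SVM dual with $n$ data points of norm at most $1$ and regularization parameter $\lambda$. After rescaling, $r_i\le1/(n\sqrt\lambda)$. With $s$ support vectors, (5) gives dual accuracy $\epsilon$ in
$$\tilde O\big(ns+s^{3/2}/\sqrt{n\lambda\epsilon}\big)$$
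steps. The bound for fixed sampling is $\tilde O(n+\sqrt{s/(\lambda\epsilon)})$. Ours is smaller when $s\ll\sqrt n$ and $\epsilon\ll1/(\lambda n^2s)$.

### 4.3 Computational costs

Let $A$ be a dense $d\times n$ matrix. With the usual implicit representation of the iterates, a step of ALPHA costs $O(d)$ for these losses. Updating the weights and building a sampling table costs $O(n)$ per round. An epoch of either algorithm therefore costs $\tilde O(nd)$, as for uniform sampling.

## 5 A discussion on the results

**Adaptive sampling.** Residual and gap-based rules were developed by Csiba, Qu and Richtárik (2015), Osokin et al. (2016) and Perekrestenko et al. (2017). Later work includes Dünner, Parnell and Jaggi (2017), Stich, Raj and Jaggi (2017), and Salehi, Thiran and Celis (2018). These analyses mostly express the gain through quantities observed along the run. Acharya et al. (2021) compare adaptive and nonadaptive coordinate selection under stochastic gradient noise.

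**Rates in $\ell_1$ geometry.** The closest precedent is Carmon, Jambulapati, Jin and Sidford (2021). They minimize the maximum of $n$ weakly smooth functions in $\tilde O(n\epsilon^{-2/3}+\sqrt n\,\epsilon^{-1})$ queries and give matching lower bounds. This is a dual counterpart of our case $p=1$ with unrestricted rounds, and we do not claim that rate as a new phenomenon.

For Euclidean-smooth functions on the $\ell_1$ ball, the rate $k^{-3}$ was recently obtained with full gradients by Martínez-Rubio et al. (2026) and Loginov et al. (2026), and for quadratics by Ouyang (2026). To our knowledge, the dependence on the number of rounds, the sparse hierarchy, the rates for $p<1$ and the bound (5) are new.

**Techniques.** Lemma 3.2 combines inexact proximal acceleration (Monteiro and Svaiter, 2013) with a descent-or-cut argument of the kind used by Martínez-Rubio et al. (2026). Multiplying the weights of violated coordinates follows Clarkson (1995). The hyperbolic potential comes from Winnow-type algorithms (Grove, Littlestone and Schuurmans, 2001).

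Chains of hidden directions go back to Nemirovski and Yudin (1983). They were used for finite sums by Woodworth and Srebro (2016), and with hidden owners by Carmon et al. (2021). The exponents $2^\ell/(2^{\ell+1}-1)$ also govern batched bandits (Perchet et al., 2016; Gao et al., 2019), where they come from statistical noise. Our oracle is exact.

**Limitations.** The lower bounds use high-dimensional blocks and black-box access to $f$ and the $g_i$. They do not constrain methods that exploit scalar coordinates or the explicit form of the Lasso. For a general profile, or for $p<1$ with small $n$, a polynomial gap can remain between our bounds. We bound suboptimality, not the duality gap. Our per-epoch rule also differs from the original gap-per-epoch rule, which has neither memory nor acceleration and which we do not analyze.

**Conclusion.** On the $\ell_1$ ball, the optimal error falls in proportion to the number of rounds until there is one round per epoch, or $n$ rounds in total. Further rounds gain only logarithmic factors. This supports the schedule that Perekrestenko et al. recommended on empirical grounds. For sparse solutions, far fewer rounds are enough.

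## A Proofs

### A.1 Proof of Lemma 3.1

Apply Theorem 2.3 with $\psi_i=g_i+\|\cdot-y_i\|^2/(2\omega_i)$ and $p_i=\sqrt{\omega_i}/Z$. A proximal map of $\psi_i$ takes one query. We have $p_{\min}\ge1/Z$, and $P$ is $1$-strongly convex in $\|\cdot\|_{1/\omega}$. So the expected suboptimality after $t$ steps is at most $8Z^2/t^2$ times the initial one, and $\lceil4Z\rceil$ steps halve it.

After $O(\log(2+Z\Gamma/(\delta\eta)))$ restarts, Markov's inequality shows that the resulting point $\tilde x$ satisfies $P(\tilde x)-\min P\le\eta/(4Z^3)$ with probability at least $1-\delta$.

Let $x^+$ be the proximal gradient step for $P$ from $\tilde x$, with step length $1/n$. Then $P(x^+)\le P(\tilde x)-\frac n2\|x^+-\tilde x\|^2$, and
$$\zeta:=\nabla h(x^+)-\nabla h(\tilde x)-n(x^+-\tilde x)\in\partial P(x^+).$$
Thus $\|\zeta\|^2\le4n^2\|x^+-\tilde x\|^2\le8n(P(\tilde x)-\min P)$. Since $\omega_i\le Z^2$ and $n\le Z$, we get $\|\zeta\|_\omega^2\le2\eta$.

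The vector with blocks $\xi_i=\zeta_i-(x_i^+-y_i)/\omega_i$ lies in $\partial\mathcal O(x^+)$, and
$$\langle\xi,x^+-y\rangle=\sum_i\omega_i\langle\xi_i,\zeta_i-\xi_i\rangle\le\tfrac12\|\zeta\|_\omega^2-\tfrac12\|\xi\|_\omega^2.$$
This is (3). All sampled indices and the final sweeps can be listed in advance, so the procedure is one round. ∎

### A.2 Proof of Theorem 3.3

Call an update in Step 4 *valid* if $\langle d,u-z\rangle\ge\rho$.

**Lemma A.1.** *Suppose $qm\sqrt\epsilon\ge16U_q$ and the first $t\le N$ updates of a phase are valid. Then $t<N$, and $\sum_i\phi_i\le5n$ after these updates.*

*Proof.* Rescale $u$ and $z$ so that $\rho=1$. Since $\rho\sqrt N=2\Lambda qm\sqrt\epsilon$, the hypothesis becomes
$$U_q\le\sqrt N/(32\Lambda).\tag{6}$$
Every update has $\sum_ib_i\|d_i\|^2\le\|d\|_\phi^2=1$. It therefore increases $\sum_ib_i$ by at most $1/\tau^2=n/N$, so $\sum_ib_i\le2n$ throughout.

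Call block $i$ *large* in an update if $\|d_i\|>\tau$. Write $d=\tilde d+\hat d$, where $\tilde d$ contains the large blocks. Write $u=u'+u''$, where $u'$ contains the $q$ largest blocks of $u$. Sums marked $\Sigma^*$ run over the $t$ updates.

Each time block $i$ is large, $b_i$ at least doubles. So it is large at most $\Lambda$ times. On the $j$-th such occasion, counting from $0$, we have $b_i\ge2^j$ and hence $\|d_i\|\le2^{-j/2}$. Cauchy–Schwarz also gives $\langle\tilde d,u''\rangle^2\le\sum_{i\text{ large}}\|u_i''\|^2/b_i$. Summing geometric series yields
$$\Sigma^*|\langle\tilde d,u'\rangle|\le4H_q,\qquad\Sigma^*\langle\tilde d,u''\rangle^2\le2\sigma_q^2.\tag{7}$$

*Without momentum.* Here $z=0$ and $\phi=b$, so the bound on the weights holds. Since $\log_2(1+a)\ge a$ on $[0,1]$, every block satisfies $\Sigma^*\|\hat d_i\|^2\le\tau^2\Lambda$. By Cauchy–Schwarz,
$$\Sigma^*\langle\hat d,u\rangle^2\le\|u\|_1\sum_i\|u_i\|\,\Sigma^*\|\hat d_i\|^2\le\tau^2\Lambda\|u\|_1^2.$$
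A valid update has $\langle d,u\rangle\ge1$. So it has a large block in the support of $u'$, or $\langle\tilde d,u''\rangle\ge\frac12$, or $\langle\hat d,u\rangle\ge\frac12$. Counting the three cases, and using $\tau^2=2q\Lambda/n$ and (6),
$$t\le q\Lambda+8\sigma_q^2+4\tau^2\Lambda\|u\|_1^2\le\frac N2+\frac N{128}+\frac N{128}<N.$$

*With momentum.* Let $\Psi=\frac1n\sum_i\cosh\|\theta_i\|$, which starts at $1$. The Hessian of $\cosh\|\cdot\|$ is at most $\cosh\|\cdot\|$ times the identity. Each $\theta_i$ moves by at most $1$ in an update, which multiplies $\cosh\|\theta_i\|$ by at most $e$. Since $n\tau^2=N$, Taylor's theorem gives
$$\tfrac N3(\Psi_{\rm new}-\Psi)\le\langle\hat d,z\rangle+\tfrac e6\|\hat d\|_\phi^2.$$
Also $\|z_i\|\le\tau\phi_i/3$, so $|\langle\tilde d,z\rangle|\le\frac13\|\tilde d\|_\phi^2$. Using $\|\hat d\|_\phi^2+\|\tilde d\|_\phi^2=1$ and validity, we obtain
$$\tfrac N3(\Psi_{\rm new}-\Psi)\le\langle d,z\rangle+\tfrac12\le\langle d,u\rangle-\tfrac12.$$
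Sum over the updates and use $\Sigma^*\hat d=\tau\theta$ and (7):
$$\tfrac N3(\Psi-1)+\tfrac t2\le\tau\langle\theta,u\rangle+4H_q+\sqrt{2N}\,\sigma_q.$$
Now $\|\theta_i\|\le\ln(2n\Psi)\le\Lambda\Psi$. By (6), the first term on the right is at most $N\Psi/8$, and the other two sum to at most $N/8$. Therefore
$$\tfrac5{24}(\Psi-1)+\tfrac t{2N}\le\tfrac14.$$
It follows that $t\le N/2$ and $\Psi\le2.2$. Hence $\sum_i\phi_i\le2n+2.2n\le5n$. ∎

We now prove the theorem. For either choice of $U_q$, the hypothesis gives $\|u\|\le\|r\|_1\le\sqrt n\,qm\sqrt\epsilon$. By (2), $\Delta(x_{\rm in})\le(nqm)^2\epsilon\le2^J\epsilon$.

Every executed round has $Z\le\sqrt5\,mn$ and $\|z\|\le5n\rho\tau/3$. Since $\Delta(x)$ never increases, its starting point has proximal suboptimality at most
$$\Delta(x_{\rm in})+\tfrac12\|x_{\rm in}-z\|^2\le(nqm)^{O(1)}\epsilon.$$
Use this value as $\Gamma$ in Lemma 3.1. With $O(m\log(nqm/\delta))$ epochs per round, (3) holds in all of the at most $5NJ$ rounds with probability at least $1-\delta$. This gives the resource bounds.

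On that event, suppose a phase starts with $\Delta(x)\le2\eta$ and ends with $\Delta(x)>\eta$. Then $\Delta(x)>\eta$ throughout the phase, and each rejected round satisfies
$$\Delta(x^+)>\Delta(x)-\gamma\eta/4\ge(1-\gamma)\Delta(x)+\tfrac34\gamma\eta.$$
Lemma 3.2 then gives $\langle d,u-z\rangle\ge m\sqrt{N\eta}\ge\rho$, so every update is valid.

By Lemma A.1, fewer than $N$ rounds are rejected and the phase is not ended early. Fewer than $4N$ rounds are accepted, since each lowers the objective by at least $\eta/(4N)$. This contradicts the phase having $5N$ rounds.

So each phase ends with $\Delta(x)\le\eta$. The bound in expectation follows because $\Delta(x)\le(nqm)^2\epsilon$ always holds. ∎

### A.3 Proof of Lemma 3.5

**The instance.** Fix an admissible tree, a small $\nu>0$ and a large dimension $D$. Give each non-root node two directions $v_t^-,v_t^+$, and add one more direction $v_*$. The directions are distinct standard basis vectors of $\mathbb R^D$, chosen uniformly at random. Define
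$$a_t=\sqrt{V\mu_t},\qquad X_t^\pm(w)=\langle v_t^\pm,w\rangle/a_t,\qquad w^*=\sum_ta_t(v_t^-+v_t^+)+a_*v_*.$$
Choose $a_*>0$ so that $\|w^*\|^2=3V$. Admissibility gives $a_*\ge\sqrt V$.

We use three kinds of linear constraints on $w\in\mathbb R^D$.

- The *block link* of node $t$ is $X_t^+\ge(1+\nu)X_t^--\nu$.
- The *shared link* of node $t$ with parent $t'$ is $X_t^-\ge(1+\nu)X_{t'}^+-\nu$. For the root we set $X^+\equiv1$.
- The *final link* is $\langle w^*,w\rangle/(3V)\ge3X_{t^*}^+-2$, where $t^*$ is the target.

Every link holds with equality at $w^*$. Let $\mathbb B$ be the ball of radius $\sqrt{3V}$ about the origin. For $i\in[n]$, let $C_i$ be the part of $\mathbb B$ satisfying the block links of the nodes that $i$ owns. Let $C_0$ be the part satisfying all shared links and the final link. Take blocks in $\mathbb R^D$ and set
$$A\alpha=\sum_i\alpha_i,\qquad f(v)=\max_{w\in C_0}\big(\langle v,w\rangle-\tfrac12\|w\|^2\big),\qquad g_i(\alpha_i)=\max_{w\in C_i}\langle-\alpha_i,w\rangle.$$
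Then $f$ is convex and $1$-smooth, and $\nabla f$ is the projection onto $C_0$. Since $w^*$ lies in all the sets, strong concavity of the function maximized in $f$ gives
$$\mathcal O(\alpha)+\tfrac12\|w^*\|^2\ge\tfrac12\|\nabla f(A\alpha)-w^*\|^2.\tag{8}$$

**The minimizer.** Write each link as $\langle\text{normal},w\rangle\ge\text{constant}$. Multiplying the normal of the final link by $3V$ gives $w^*-9Vv_{t^*}^+/a_{t^*}$. Move from the target up to the root, giving the successive links the multipliers $9V,\ 9V(1+\nu),\ 9V(1+\nu)^2,\dots$. The weighted normals telescope, and their sum is $w^*$. For small $\nu$, every multiplier is at most $10V$.

For $i=0,\dots,n$, let $u_i$ be the part of this sum contributed by the links of $C_i$. Since the links are tight at $w^*$, this point minimizes $\langle u_i,\cdot\rangle$ over $C_i$.

Put $u=(u_1,\dots,u_n)$. Then $g_i(u_i)=-\langle u_i,w^*\rangle$. Also $Au=w^*-u_0$, so the maximum defining $f(Au)$ is attained at $w^*$. Hence $\mathcal O(u)=-\frac12\|w^*\|^2$, and $u$ is a minimizer by (8).

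The normals of the block links are mutually orthogonal, with squared norms at most $3/(V\mu_t)$. Therefore $\|u_i\|^2\le300V\operatorname{load}(i)$.

**From a method to a player.** The player simulates the method and names the same blocks. It draws $v_t^+$ when $t$ opens. It draws $v_t^-$ after answering the query that opens the parent of $t$, or at the start if the parent is the root. It answers queries as follows.

- For a query to $g_i$, it first opens nodes as in the game. It then replaces $C_i$ by the part of $\mathbb B$ satisfying the block links of the open nodes owned by $i$.
- For a query to $h$, it answers before opening any nodes. It replaces $C_0$ by the part of $\mathbb B$ satisfying the shared links of the nodes whose parents are open.

Each answer is determined by a point $w\in\mathbb B$ that optimizes a given function over the replacement set. For proximal queries this follows from $\operatorname{prox}_{tg_i}(v)=v+t\,\Pi_{C_i}(-v/t)$. Ties are broken by least norm. At the end, the player evaluates $\nabla f(A\hat\alpha)$ in the same way at the method's output $\hat\alpha$.

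Given the tree and the past, each undrawn direction is uniform over the unused basis vectors. So its inner product with $w$ has mean square $O(V/D)$. Take $D$ large. By Chebyshev's inequality and a union bound, with probability at least $3/4$ every one of these points $w$ satisfies:

- $|X_t^\pm(w)|\le\nu/3$ whenever $v_t^\pm$ has not yet been drawn;
- $|\langle v_*,w\rangle|\le\sqrt V/2$.

Suppose this event occurs, the tree is admissible and the player loses. This has probability at least $1/4$.

Each omitted block link or shared link involves two undrawn directions, so it holds at $w$. The final link also holds, because its left side is at least $-1$ and $X^+_{t^*}(w)\le1/3$. Thus $w$ is also optimal over the true set, and the simulated and true answers coincide.

Finally, $\langle v_*,w^*\rangle\ge\sqrt V$, so (8) gives $\Delta(\hat\alpha)\ge\frac12(\sqrt V/2)^2=V/8$. The expected error is at least $V/32$. ∎

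### A.4 Proof of Theorem 3.6(a)

It suffices to prove the two terms separately. We fix the player's random seed throughout.

**The first term.** Put $s=18q$ and $L=\lceil k/q\rceil$. If $n<2s$, then $\sigma_{36q}=0$, so assume $n\ge2s$.

Consider a path of $s$ segments, each with $L$ nodes of weight $1/(sL)$. The target is its last node. Segment $j$ is owned by a block $\pi_j$. The $\pi_j$ are distinct and uniformly random in a set of at least $n/2+s$ blocks. Each has load $sL^2$.

When segment $j$ is reached, define a *default sequence* of blocks. If $q=k$, so that $L=1$, it is the sequence the player would query if no further node opened. Otherwise $q=R$, and it is the remainder of the current list.

In both cases the default sequence is determined by the past, while $\pi_j$ is uniform over at least $n/2$ blocks. Call the segment *lucky* if $\pi_j$ occurs at least $L$ times among the first $nL/8$ entries. At most $n/8$ blocks do so, so a segment is lucky with probability at most $1/4$.

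A completed segment that is not lucky either takes more than $nL/8$ queries or, in the case $q=R$ only, contains the start of a new round. There are at most $8k/L\le8q$ segments of the first kind and at most $q$ of the second. Winning therefore requires at least $s/2$ lucky segments. By Markov's inequality, this has probability at most $1/2$.

Now take $J=\lfloor n/(2s)\rfloor$ such paths, with all $Js$ owners distinct and uniformly random. For path $j$, build the instance of Lemma 3.5 with
$$V_j=r_{js}^2/(300sL^2),$$
omitting the path if $V_j=0$. Add these instances on orthogonal subspaces. The sum has a minimizer with profile at most $r$, and errors add.

Conditioned on all the other instances, the method is a method for instance $j$ with the same budget, and the analysis above applies. Since $sL\le36k$, the expected error is at least
$$\sum_j\frac{V_j}{32}\ge\frac{c'}{k^2}\,s\sum_{j\le J}r_{js}^2\ge\frac{c'}{k^2}\sum_{s<i\le(J+1)s}r_i^2\ge\frac{c'\sigma_s^2}{4k^2}.$$
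The last step uses $Js\ge n/4$ and the monotonicity of $r$. Finally, $\sigma_s\ge\sigma_{36q}$.

**The second term.** Fix $1\le s\le n$. If $s>72k$, then $\sigma_{36q}^2\ge sr_s^2/2\ge(sr_s)^2/(2n)$, and the first term suffices.

Otherwise let $L$ be the least multiple of $s$ with $L\ge2^9k$, so that $L\le2^{10}k$. Fix $J=\lfloor n/s\rfloor$ disjoint groups of $s$ blocks. For each group, attach to the root a path of $L$ nodes, each of weight $1/(JL)$. Assign the owners of each consecutive stretch of $s$ nodes by an independent random permutation of the group. The target is the end of a uniformly random path.

Call a node *early* if it is among the first $\lceil s/2\rceil$ of its stretch. When its parent opens, its owner is uniform over at least $s/2$ blocks, even given all the other paths. Consider the queries to its group that would follow if it remained closed. Call the node *lucky* if its owner is among the first $s/32$ of them. This has probability at most $1/16$.

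Every other early node that opens takes more than $s/32$ queries to its group. So the expected number of opened early nodes is at most
$$JL/16+32nk/s\le JL/16+64Jk.$$
A completed path contains at least $L/2$ early nodes. The expected number of completed paths is therefore at most $J/2$. The run does not depend on which path ends in the target, so the player wins with probability at most $1/2$.

Exactly $s$ blocks have nonzero load, and each load is $JL^2/s\le nL^2/s^2$. Apply Lemma 3.5 with $V=(sr_s)^2/(300nL^2)$. ∎

### A.5 Proof of Theorem 3.6(b)

Put $T=nk$ and $K=4s(\ell+1)$. With $n_j$ as in (4), let $L_j=\lceil KT/n_{j-1}\rceil$ for $1\le j\le\ell+1$. Since $T\ge n$,
$$T/L_j\le n_{j-1}/K,\qquad n_jL_j^2\le4K^2T^2/\kappa_\ell^2.\tag{9}$$

**The tree.** It consists of $s$ independent *stages*. In each stage, give the blocks independent labels $\lambda(i)\in\{0,\dots,\ell+1\}$ with $\Pr(\lambda(i)\ge j)=n_j/n$. Then choose a uniformly random block $i^*$ and reset its label to $\ell+1$.

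Each block with $\lambda(i)\ge1$ owns a path attached to the root of the stage. The path consists of segments $1,\dots,\lambda(i)$, and segment $j$ has $L_j$ nodes of weight $1/(2Kn_jL_j)$. The end of the path of $i^*$ is the root of the next stage. In the last stage it is the target.

In expectation, at most $n_j+1\le2n_j$ blocks own a segment $j$ in a given stage. So the expected total weight is at most $s(\ell+1)/K=1/4$, and the tree is admissible with probability at least $3/4$.

**One stage needs many rounds.** Fix the player's seed and the earlier stages. Divide the time after the root of the stage opens into *pieces*. Piece $1$ is the remainder of the round in progress, and each later round is a further piece.

Let $S_j$ be the set of blocks occurring at least $L_j$ times among the first $T$ entries of the list for piece $j$. Take $S_j=\emptyset$ if that piece does not occur. By (9), $|S_j|\le n_{j-1}/K$.

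Let $G_j(i)$ be the event that $i\in S_j$ and, if $j\ge2$, that block $i$ has not completed segment $j-1$ when piece $j$ starts.

Suppose the stage is completed within $\ell+1$ pieces. Take the least $j$ such that $i^*$ has completed segment $j$ by the end of piece $j$. All nodes of that segment open during piece $j$, one per query. Hence $G_j(i^*)$ occurs for some $j\le\ell+1$.

Let $\Pr_0$ denote the model in which this stage has independent labels, no distinguished block and no continuation. For $j\ge2$, the player cannot distinguish between values $\lambda(i)\ge j-1$ until $i$ completes segment $j-1$. Until then it also cannot tell whether $i$ is the distinguished block. For $j=1$, the event $G_1(i)$ depends on no label of this stage. In both cases,
$$\Pr\big(G_j(i^*)\mid i^*=i\big)=\Pr\nolimits_0\big(G_j(i)\mid\lambda(i)\ge j-1\big)\le\frac n{n_{j-1}}\Pr\nolimits_0(i\in S_j).$$
Averaging over $i$ gives
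$$\Pr(G_j(i^*))\le\mathbb E_0|S_j|/n_{j-1}\le1/K.$$
So the stage is completed within $\ell+1$ pieces with probability at most $(\ell+1)/K$.

**Completing the proof.** The player starts at most $R-1<s(\ell+1)$ rounds after the first. If it wins, some stage is therefore completed within $\ell+1$ pieces. By a union bound over the stages, it wins with probability at most $1/4$. Thus the hypothesis of Lemma 3.5 holds.

Only the distinguished blocks of the $s$ stages have nonzero load, so $u$ has at most $s$ nonzero blocks. By (9), each stage contributes load
$$\sum_{j=1}^{\ell+1}2Kn_jL_j^2\le8(\ell+1)K^3T^2/\kappa_\ell^2.$$
Hence
$$\|u\|_1^2\le2400\,s^2(\ell+1)K^3\,VT^2/\kappa_\ell^2\le2400\,K^5VT^2/\kappa_\ell^2.$$
Choose $V$ so that the right side equals $B^2$. Lemma 3.5 then gives expected error at least
$$\frac V{32}=\frac{\kappa_\ell^2B^2}{76800\,K^5T^2},$$
which is the claimed bound. ∎
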